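\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathrm{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\gtm}{\mathsf{GTM}}
\newcommand{\myr}{\mathsf{Myerson}}
\newcommand{\spa}{\mathsf{SPA}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Prior-Independent Auctions for Heterogeneous Regular Bidders:\\ A Short Proof of the Single-Item Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sale of one item to bidders whose values are drawn from independent, regular, but not necessarily identical distributions that the seller does not know. Guruganesh, Mehta, Wang and Wang proved that for every $\tau>e$, a second-price auction with a suitable random markup earns in expectation either an $\Omega(1/\ln\tau)$ fraction of Myerson's revenue or at least $\tau$ times the second-price revenue. We give a short, self-contained proof of this theorem, for the same mechanism and with better constants. The analysis splits the bidders into two groups, which replaces the two highest values by two independent random variables. Regularity is then needed for only one fact: the highest value in a group stochastically dominates the uniform distribution between zero and the optimal revenue from that group.
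\end{abstract}

\section{Introduction}

A seller with one item has two classical auctions to choose from. The second-price auction~\cite{Vic61} needs no information about the bidders, but its revenue can be far from optimal. Myerson's auction~\cite{Mye81} maximizes expected revenue, but it must be tuned to the bidders' value distributions. \emph{Prior-independent} auction design~\cite{DRY15} asks how much revenue can be guaranteed without such tuning.

Most answers concern identically distributed bidders, where one bid is a good guide to pricing for another. Guruganesh, Mehta, Wang and Wang~\cite{GMWW22} treated \emph{heterogeneous} bidders, whose values are independent but may have very different distributions. For regular distributions they found a simple mechanism with an asymptotically optimal guarantee. Their analysis is a three-way case distinction that ends in a long estimate of the second-price revenue. In this paper we derive the same guarantee from four short inequalities.

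\subsection{Our Results and Techniques}

\subsubsection*{Metric and Benchmarks}

Write $\myr$ and $\spa$ for the expected revenues of the two classical auctions. With heterogeneous regular bidders, no truthful prior-independent mechanism always earns a constant fraction of $\myr$. The benchmark of~\cite{GMWW22} therefore has two sides: on each instance, the mechanism must either approximate $\myr$ or exceed $\spa$ by a prescribed factor. The comparison is between expectations, so it is not enough to meet one of the two goals on each value profile.

\subsubsection*{Main results}

We reprove the main theorem of~\cite{GMWW22}. Its mechanism offers the item to the highest bidder at the second-highest bid times a random factor from $\{1,e,e^2,\ldots,\alpha\}$.

\begin{theorem*}[Informal; {\cite[Theorem 4.2]{GMWW22}}]
For every $\tau>e$ there is an $\alpha=O(\tau\ln^2\tau)$ such that, when selling one item to any number of buyers with independent regular values, this mechanism has expected revenue at least
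\[
\min\left(\Omega\Big(\frac{1}{\ln\tau}\Big)\cdot\myr,\ \tau\cdot\spa\right).
\]
\end{theorem*}

With $k=\ln\alpha$, our proof gives the factors $1/(33k)$ and $\alpha/(44k^2)$ against $\myr$ and $\spa$, where the original gives about $1/(458k)$ and $\alpha/(256k^2)$. It also applies to the larger class of quasi-regular distributions (Remark~\ref{rem:quasi}). The matching lower bound and the multi-item extension in~\cite{GMWW22} are separate theorems, which we do not revisit.

\subsubsection*{Techniques}

The original proof singles out the buyer most likely to exceed the median of the highest value. If she rarely exceeds it, the proof counts pairs of high bidders. Otherwise it distinguishes two more cases by comparing two medians. In the last case it cuts the integral for $\spa$ into four ranges, and it uses tail bounds for the special buyer and for the two highest values among the others. Three ideas let us avoid this work.

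First, we split the buyers into two groups, in the analysis only. A random split separates the two highest bidders half of the time. So for some fixed split, the group maxima $X$ and $Y$ satisfy $\E[\min(X,Y)]\ge\spa/2$. Unlike the top two values, $X$ and $Y$ are independent, and it no longer matters whether one buyer dominates the rest.

Second, we compare $\spa$ directly with $W=\E[\min(X,\alpha Y)]$, a quantity that the mechanism earns up to a factor $O(\ln\alpha)$. The difference between $\E[\min(X,Y)]$ and $W/\alpha$ is the expected integral of the tail of $Y$ over the window $[X/\alpha,X]$. Wherever $X$ falls, this window has logarithmic length $\ln\alpha$. Hence one posted-price bound on the tail of $Y$ suffices, and no upper bound on the tail of $X$ is needed.

Third, we measure each group by its optimal revenue instead of by a median. Our upper bounds on $\myr$ and $\spa$ then hold for all independent distributions. Regularity serves only to bound $W$ from below, through Lemma~\ref{lem:uniform}.

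\subsection{Related Work}

The closest work is~\cite{GMWW22}, which contains the only earlier proof of the theorem that we know of. The benchmark and the mechanism are theirs. We also keep two of their observations: one of the geometric thresholds always sets a good price, and posted prices bound the tail of a maximum. Our Lemma~\ref{lem:uniform} sharpens the upper bound in their Lemma~4.4 and extends it from the median to all quantiles. We do not assume any of their results.

A first strand of related work concerns i.i.d.\ regular bidders. There the second-price auction already approximates the optimal revenue~\cite{BK96,DRY15}, and random markups improve on it~\cite{FILS15,AB20,HJL20}. The threshold mechanisms below come from~\cite{AB20}.

A second strand compares simple auctions with optimal ones for heterogeneous regular bidders \cite{HR09,AHN19,FLR19}. These works show, in various forms, that high bids must be likely when the optimal revenue is high. The product of odds in our proof of Lemma~\ref{lem:uniform} also appears in the analysis of anonymous pricing in~\cite{AHN19}. Lemma~\ref{lem:regularity} is a standard consequence of concavity, proved in the same way as \cite[Lemma 2.1]{GMWW22}. It is a weak form of the inscribed triangle property of \cite[Appendix D]{HR14}, which \cite{FJ24} study under the name quasi-regularity.

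A third strand is prior-free auction design, where guarantees hold on every value profile; see \cite{LTY06} for the single-item case. Random sampling auctions~\cite{GHK06} split the bidders at random as part of the mechanism. We borrow the split as a tool of analysis, together with the familiar averaging argument that some cut of a graph contains at least half of the edge weight.

\section{Preliminaries}

One item is for sale to $n\ge2$ buyers with independent nonnegative values $v_1,\ldots,v_n$. The two highest values are $v^{(1)}\ge v^{(2)}$, with ties broken by index, and $\spa=\E[v^{(2)}]$. An \emph{auction} is a possibly randomized mechanism that is dominant-strategy incentive-compatible and individually rational. For a set $S$ of buyers, $\myr(S)$ is the supremum of the expected revenue over auctions among the buyers in $S$, and $\myr=\myr(\{1,\ldots,n\})$. A maximum over the empty set is $0$.

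The only outside result we need is Myerson's payment identity~\cite{Mye81}, in its posted-price form. In any auction, buyer $i$ wins with the same probability as under a random take-it-or-leave-it price $p_i\in[0,\infty]$ that is independent of $v_i$, and her expected payment is at most what she would pay under that offer. (A tie $v_i=p_i$ may be resolved at random.)

\subsection{Regularity}

Consider a distribution with CDF $F$ and a positive density $f$ on an interval. It is \emph{regular} if $\varphi(v)=v-\frac{1-F(v)}{f(v)}$ is nondecreasing. Equivalently, the revenue curve $R(q)=q\cdot F^{-1}(1-q)$, whose derivative is $\varphi(F^{-1}(1-q))$, is concave on $(0,1]$. We also count point distributions as regular.

\begin{lemma}\label{lem:regularity}
If $v$ has a regular distribution and $0<t<p$, then
\[
p\cdot\Pr[v\ge p]\cdot\Pr[v\le t]\ \le\ t\cdot\Pr[v>t].
\]
\end{lemma}
\begin{proof}
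Let $x=\Pr[v\ge p]$ and $y=\Pr[v>t]$. The left side vanishes if $x=0$ or $y=1$, which covers point distributions. Otherwise $0<x\le y<1$, and concavity of $R$ together with $R(1)\ge0$ gives
\[
ty=R(y)\ge\frac{1-y}{1-x}\cdot R(x)\ge(1-y)\cdot px.\qedhere
\]
\end{proof}

\subsection{The Threshold Mechanisms}

A \emph{threshold mechanism} draws a threshold $\lambda\ge1$ from a fixed distribution. The highest bidder buys the item at price $\lambda v^{(2)}$ if $v^{(1)}\ge\lambda v^{(2)}$, and otherwise the seller keeps it. Such a mechanism uses no prior. It is truthful because each buyer faces a price, $\lambda$ times the highest competing bid, that she cannot influence.

\section{Main Result: the Single-Item Case}

We begin with the mechanism and an explicit form of its guarantee.

\begin{definition}[Geometric-Threshold Mechanisms~\cite{GMWW22}]
For an integer $k\ge1$ and $\alpha=e^k$, the threshold mechanism $\gtm(\alpha,k)$ draws $\lambda=1$ with probability $\frac12$ and each of $e,e^2,\ldots,e^k$ with probability $\frac1{2k}$. The same symbol stands for its expected revenue.
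\end{definition}

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer and $\alpha=e^k$. For one item and $n$ buyers with independent regular values,
\[
\gtm(\alpha,k)\ \ge\ \min\left(\frac{1}{12ek}\cdot\myr,\ \frac{\alpha}{16ek^2}\cdot\spa\right).
\]
\end{theorem}

Choosing $k$ in terms of $\tau$ recovers the original statement.

\begin{corollary}[{\cite[Theorem 4.2]{GMWW22}}]\label{cor:main}
For every $\tau>e$ there are $\alpha=O(\tau\ln^2\tau)$ and $k=\ln\alpha\in\mathbb{Z}_+$, depending only on $\tau$, such that for one item and $n$ buyers with independent regular values,
\[
\gtm(\alpha,k)\ \ge\ \min\left(\Omega\Big(\frac1{\ln\tau}\Big)\cdot\myr,\ \tau\cdot\spa\right).
\]
\end{corollary}

The proof rests on the following lemma. It says that $\myr(S)$ is finite and that the highest value in $S$ stochastically dominates the uniform distribution on $[0,\myr(S)]$.

\begin{lemma}\label{lem:uniform}
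For every set $S$ of buyers with independent regular values and every $t>0$,
\[
\myr(S)\cdot\Pr\Big[\max_{i\in S}v_i\le t\Big]\ \le\ t.
\]
\end{lemma}
\begin{proof}
We may assume that the probability is positive, so the odds $o_i=\Pr[v_i>t]/\Pr[v_i\le t]$ are finite. View any auction for $S$ through its prices $p_i$. Prices up to $t$ contribute at most $t$ to the expected revenue, since the winning probabilities sum to at most $1$. By Lemma~\ref{lem:regularity}, any price above $t$ earns at most $t\,o_i$ in expectation from buyer $i$. Hence
\[
\myr(S)\ \le\ t\Big(1+\sum_{i\in S}o_i\Big)\ \le\ t\prod_{i\in S}(1+o_i)\ =\ \frac{t}{\Pr[\max_{i\in S}v_i\le t]}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a partition of the buyers into groups $A$ and $B$, let $X=\max_{i\in A}v_i$ and $Y=\max_{i\in B}v_i$. On each value profile, a uniformly random partition separates the two highest bidders with probability $\frac12$, and then $\min(X,Y)=v^{(2)}$. By averaging, we can fix a partition, not depending on the realized values, with
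\[
\spa\le2\E[\min(X,Y)].
\]
For this partition $X$ and $Y$ are independent. Name the groups so that $a=\myr(A)$ is at least $b=\myr(B)$, and let
\[
W=\E[\min(X,\alpha Y)].
\]

\medskip\noindent\textbf{The mechanism.}
Fix the values, and let $\lambda$ be the largest threshold at which the item sells (it always sells at threshold $1$). Either $\lambda=\alpha$ or $e\lambda v^{(2)}>v^{(1)}$, so
\[
e\lambda v^{(2)}\ \ge\ \min\big(v^{(1)},\alpha v^{(2)}\big)\ \ge\ \min(X,\alpha Y).
\]
The last step uses $v^{(1)}\ge X$, $v^{(2)}\ge\min(X,Y)$ and $\alpha\ge1$. This threshold is drawn with probability at least $\frac1{2k}$, so
\begin{equation}\label{eq:gtm}
W\le2ek\cdot\gtm(\alpha,k).
\end{equation}

\medskip\noindent\textbf{Myerson's auction.}
Fixing the bids of one group turns any auction into an auction for the other group. By independence, the groups therefore pay at most $a$ and $b$ in expectation, and
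\begin{equation}\label{eq:myr}
\myr\le a+b\le2a.
\end{equation}

\medskip\noindent\textbf{The second-price auction.}
Posting a price $t>0$ to group $B$ earns at most $b$, so $\Pr[Y>t]\le b/t$. We also have the identity
\[
\min(X,Y)=\min(X/\alpha,Y)+\int_{X/\alpha}^{X}\mathbf{1}[Y>t]\d t.
\]
The first term on the right has expectation $W/\alpha$. Given $X$, the integral has expectation at most $b\ln\alpha=kb$, because $Y$ is independent of $X$. Thus
\begin{equation}\label{eq:spa}
\spa\le2\left(W/\alpha+kb\right).
\end{equation}

\medskip\noindent\textbf{Regularity.}
Let $c=\min(a,\alpha b)$. For $0<t<c$, Lemma~\ref{lem:uniform} gives $\Pr[X\le t]\le t/a\le t/c$ and $\Pr[\alpha Y\le t]\le t/(\alpha b)\le t/c$. By independence,
\begin{equation}\label{eq:reg}
W=\int_0^\infty\Pr[X>t]\cdot\Pr[\alpha Y>t]\d t\ \ge\ \int_0^c\Big(1-\frac tc\Big)^2\d t=\frac{\min(a,\alpha b)}{3}.
\end{equation}

\medskip
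By \eqref{eq:reg}, either $a\le3W$ or $b\le3W/\alpha$. So by \eqref{eq:myr} and \eqref{eq:spa}, either $\myr\le6W$ or $\spa\le2(1+3k)W/\alpha\le8kW/\alpha$. The theorem now follows from \eqref{eq:gtm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:main} with the least integer $k\ge1$ such that $e^k\ge16e\tau k^2$. By minimality, $e^k<16e^2\tau k^2$. Taking logarithms gives $k=O(\ln\tau)$, and then the same inequality gives $\alpha=e^k=O(\tau\ln^2\tau)$.
\end{proof}

\begin{remark}\label{rem:quasi}
Regularity entered only through the inequality of Lemma~\ref{lem:regularity}. That inequality also holds for \emph{quasi-regular} distributions~\cite{HR14,FJ24}, those for which $z(1-F(z))/F(z)$ is nonincreasing where $F(z)>0$. Indeed, if $F(t)>0$ and $t<z<p$, then
\[
z\Pr[v\ge p]\le \frac{z(1-F(z))}{F(z)}\le \frac{t(1-F(t))}{F(t)},
\]
and we let $z\to p$. So Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for independent quasi-regular values, with the same constants.
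\end{remark}

\section{Conclusions}

We gave a short proof that, for one item and independent regular bidders, the geometric-threshold mechanism either approximates Myerson's revenue or beats the second-price auction by a prescribed factor. Once the bidders are split into two groups, all three revenues are controlled by the optimal revenues of the groups and the single quantity $W$.

We have not optimized the constants, and the exact trade-off between the two benchmarks remains to be determined. It would also be interesting to find an equally simple reduction to independent variables when several identical items are sold.

\end{document}
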